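# The Best Diagonal Decomposition for Quadratic Programs with Cardinality and Minimum Threshold Constraints: A Proof by Linear Programming Duality

Claude

*Autonomous unpublished manuscript*

We revisit in this paper the perspective reformulation of convex quadratic programs with cardinality and minimum threshold constraints. Zheng, Sun and Li showed by conic duality that the diagonal decomposition with the tightest continuous bound can be found from a semidefinite program (SDP). We give an elementary proof of their theorem, assuming only that the continuous relaxation is feasible. For each admissible decomposition, the other SDP variables are read off from the multipliers of one linear program, and the matrix inequalities are checked by completing squares. The same assumption suffices for their second theorem, which identifies the perspective bound with a Lagrangian decomposition bound and now follows in a few lines.

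*Key words:* Cardinality constraint; semi-continuous variables; perspective reformulation; semidefinite program; linear programming duality

---

# 1. Introduction

## 1.1. Problem and background

The problem studied in this paper is

$$
\begin{aligned}
\text{(P)}\qquad &\min\ x^TQx+c^Tx\\
&\ \text{s.t. } Ax\le b,\quad |\mathrm{supp}(x)|\le K,\\
&\qquad x_i\in\{0\}\cup[\alpha_i,u_i],\ i=1,\dots,n.
\end{aligned}
$$

Here $Q\succeq0$ is symmetric, $A\in\Re^{m\times n}$, $K\in\{1,\dots,n\}$, $0<\alpha_i<u_i$, and $\mathrm{supp}(x)$ indexes the nonzero entries of $x$. A typical instance is the choice of a portfolio of at most $K$ assets, each with a minimum buy-in level.

Attaching an indicator $y_i$ to each $x_i$ and dropping integrality gives the set

$$
F=\{(x,y)\mid Ax\le b,\ e^Ty\le K,\ y\le e,\ \alpha_iy_i\le x_i\le u_iy_i,\ i=1,\dots,n\}.
$$

Since $\alpha_i<u_i$, the last constraints force $y\ge0$. Hence $F$ is a polytope, and each $(x,y)\in F$ satisfies

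$$
x_i=r_iy_i\quad\text{for some } r_i\in[\alpha_i,u_i],\qquad i=1,\dots,n. \tag{1}
$$

The admissible diagonal decompositions of $Q$ are described by $\Delta=\{d\in\Re^n_+\mid Q-\mathrm{diag}(d)\succeq0\}$. For $d\in\Delta$, write $M=Q-\mathrm{diag}(d)$. The perspective reformulation of Frangioni and Gentile (2006, 2007) has the continuous relaxation

$$
(\overline{\mathrm{PR}}(d))\qquad \min_{(x,y)\in F}\ f_d(x,y):=x^TMx+c^Tx+\sum_{i=1}^n d_i\,\frac{x_i^2}{y_i},
$$

where $0/0=0$. A best decomposition is a solution of

$$
\max\{v(\overline{\mathrm{PR}}(d))\mid d\in\Delta\}. \tag{2}
$$

The main theorem of Zheng et al. (2014) states that (2) is equivalent to an explicit SDP. Their second theorem states that $v(\overline{\mathrm{PR}}(d))$ equals a Lagrangian decomposition bound of (P).

Several authors have since worked on this bound and its variants. Wu et al. (2015) quoted the main theorem and constructed a mixed-integer quadratic reformulation with the same bound. Dong et al. (2015) used minimax theory and an SDP to study the best perspective relaxation of $\ell_0$-penalized regression. Frangioni et al. (2020) passed from diagonal to $2\times2$ decompositions. For models without thresholds, Han et al. (2020) and Hou et al. (2026) used SDP duality to identify the best perspective relaxation with other SDP relaxations. For problem (P) itself, the simplest proof known to us is the original one.

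## 1.2. Research motivation and main contributions

The original proof lifts $(\overline{\mathrm{PR}}(d))$ to a conic program with $n$ extra variables and exchanges the threshold constraints for lifted ones. It then introduces $n$ matrix multipliers, computes the dual function and eliminates those multipliers again. The decisive step, the absence of a duality gap, is supplied by the conic duality theorem under an interior point assumption. The second theorem needs in addition the $\mathcal S$-lemma, a lemma on the sum of the $K$ largest entries of a vector, and quadratic programming duality.

None of these tools is needed. We linearize $f_d$ at an optimal point and apply linear programming (LP) duality once. The LP multipliers turn the matrix inequalities into explicit sums of squares. This proves both theorems, with attainment of the optima, whenever $F\neq\emptyset$.

The ingredients are classical. Dorn (1960) derived quadratic programming duality from LP duality, and we follow his plan. Our linearizations are the perspective cuts of Frangioni and Gentile (2006). Wu et al. (2015) also matched gradients at the optimal ratios $x_i/y_i$. For models without thresholds, Atamtürk and Gómez (2020) and Wada et al. (2026) obtained optimal cuts, as in Lemma 1 below, from Fenchel duality. Adding $\varepsilon$ to the denominator of a perspective function is a numerical device from disjunctive programming (see Lee and Grossmann (2000)). Identity (12) below is an explicit instance of the Markov–Lukács representation of polynomials that are nonnegative on an interval (see Powers and Reznick (2000)). Our contribution is the proof assembled from these ideas, in particular the closed-form SDP solution (10).

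## 1.3. Outline of the paper

Section 2 proves the main theorem, and Section 3 deduces the theorem on Lagrangian decomposition. Section 4 contains two examples, which the proofs do not use. Section 5 concludes.

*Notation*: We write $v(\cdot)$ for the optimal value of a problem, $e$ for the vector of ones, and $\mathrm{diag}(d)$ for the diagonal matrix with diagonal $d$.

# 2. An Elementary Proof of the SDP Characterization

Zheng et al. (2014) state (2) in second-order cone form. There, $x_i^2/y_i$ is replaced by a variable $\phi_i$ subject to $\|(x_i,(\phi_i-y_i)/2)\|\le(\phi_i+y_i)/2$. On $F$ this constraint says $\phi_i\ge x_i^2/y_i$, so the two forms have the same value for every $d\in\Delta$. Their interior point assumption implies the following one.

**Assumption 1** *The polytope $F$ is nonempty.*

The only result we quote is LP duality, in the following form (see Schrijver (1986), Chapter 7).

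> If a linear function $\ell$ has minimum value $\ell^*$ on $\{w\mid Cw\le h\}$, then there is $p\ge0$ such that $\ell(w)-\ell^*=p^T(h-Cw)$ for all $w$.

The function $f_d$ need not have a gradient where some $y_i=0$. The next lemma provides a substitute.

**Lemma 1** *Let Assumption 1 hold and let $d\in\Delta$. There are $(\bar x,\bar y)\in F$ and $t\in\Re^n$, with $\bar x_i=t_i\bar y_i$ for all $i$, such that $(\bar x,\bar y)$ minimizes over $F$ the linear function*

$$
\ell(x,y)=(2M\bar x+c)^Tx+\sum_{i=1}^n d_i(2t_ix_i-t_i^2y_i). \tag{3}
$$

Proof. For $\varepsilon>0$, replace each denominator $y_i$ in $f_d$ by $y_i+\varepsilon$. The resulting function is smooth near the compact set $F$, so it has a minimizer $(x^\varepsilon,y^\varepsilon)$ on $F$. Put $t_i^\varepsilon=x_i^\varepsilon/(y_i^\varepsilon+\varepsilon)\in[0,u_i]$. The differential $\ell_\varepsilon$ at this minimizer is (3) with $(x^\varepsilon,t^\varepsilon)$ in place of $(\bar x,t)$. Since $F$ is convex,

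$$
\ell_\varepsilon(x,y)\ge\ell_\varepsilon(x^\varepsilon,y^\varepsilon)\qquad\text{for all }(x,y)\in F.
$$

Let $(\bar x,\bar y,t)$ be a limit point of the bounded family $(x^\varepsilon,y^\varepsilon,t^\varepsilon)$ as $\varepsilon\to0$. Passing to the limit in this inequality and in $x_i^\varepsilon=t_i^\varepsilon(y_i^\varepsilon+\varepsilon)$ proves the lemma. □

**Theorem 1** *Let Assumption 1 hold, put $\beta_i=\alpha_i+u_i$, and consider*

$$
\begin{aligned}
(\mathrm{SDP_l})\quad \max\ &-Ks-e^T\pi-\tau\\
\text{s.t. }&\begin{pmatrix}d_i+\mu_i&\frac12(c_i-\lambda_i-\beta_i\mu_i)\\ \frac12(c_i-\lambda_i-\beta_i\mu_i)&\pi_i+s+\alpha_iu_i\mu_i\end{pmatrix}\succeq0,\ \ i=1,\dots,n, &&(4)\\
&\begin{pmatrix}Q-\mathrm{diag}(d)&\frac12(\lambda+A^T\eta)\\ \frac12(\lambda+A^T\eta)^T&\tau-\eta^Tb\end{pmatrix}\succeq0, &&(5)\\
&s\in\Re_+,\ \ \eta\in\Re^m_+,\ \ \mu,\pi,d\in\Re^n_+,\ \ \tau\in\Re,\ \ \lambda\in\Re^n.
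\end{aligned}
$$

*(a) For each $d\in\Delta$, the problem $(\mathrm{D_s}(d))$ obtained by fixing $d$ in $(\mathrm{SDP_l})$ attains its maximum, and $v(\mathrm{D_s}(d))=v(\overline{\mathrm{PR}}(d))$.*

*(b) Problems (2) and $(\mathrm{SDP_l})$ are equivalent: they have the same optimal value and the same nonempty set of optimal vectors $d$.*

Proof. (a) By homogenization, (4) and (5) say exactly that the quadratic functions

$$
g_i(r)=d_ir^2+(c_i-\lambda_i)r+\pi_i+s-\mu_i(r-\alpha_i)(u_i-r), \tag{6}
$$

$$
G(z)=z^TMz+\lambda^Tz+\tau-\eta^T(b-Az) \tag{7}
$$

are nonnegative on $\Re$ and on $\Re^n$, respectively.

Take any feasible solution of $(\mathrm{D_s}(d))$ and any $(x,y)\in F$, with $r_i$ as in (1). The last terms subtracted in (6) and (7) are nonnegative at $r=r_i$ and $z=x$. Therefore

$$
0\le G(x)+\sum_{i=1}^n y_ig_i(r_i)\le f_d(x,y)+\tau+\pi^Ty+s\,e^Ty\le f_d(x,y)+\tau+e^T\pi+Ks. \tag{8}
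$$

It remains to find one feasible solution whose objective value equals a value of $f_d$ on $F$.

Take $\bar x,\bar y,t$ and $\ell$ from Lemma 1. LP duality gives $\eta,s,\pi,\sigma,\nu\ge0$ such that, identically in $(x,y)$,

$$
\begin{aligned}
\ell(x,y)-\ell(\bar x,\bar y)={}&\eta^T(b-Ax)+s(K-e^Ty)+\pi^T(e-y)\\
&+\sum_{i=1}^n(u_i-\alpha_i)\big[\sigma_i(x_i-\alpha_iy_i)+\nu_i(u_iy_i-x_i)\big].
\end{aligned} \tag{9}
$$

The positive factors $u_i-\alpha_i$ only rescale $\sigma_i$ and $\nu_i$. Keep $\eta,s,\pi$ and set

$$
\mu=\sigma+\nu,\qquad \lambda=-2M\bar x-A^T\eta,\qquad \tau=\eta^Tb+\bar x^TM\bar x. \tag{10}
$$

Substituting into (7) gives

$$
G(z)=(z-\bar x)^TM(z-\bar x)\ge0. \tag{11}
$$

Comparing the terms of (9) in $x_i$ and $y_i$, at $(x_i,y_i)=(r,1)$, gives

$$
(c_i-\lambda_i)r+\pi_i+s=d_i(t_i^2-2t_ir)+(u_i-\alpha_i)\big[\sigma_i(r-\alpha_i)+\nu_i(u_i-r)\big].
$$

Inserting this into (6) and writing $u_i-\alpha_i=(r-\alpha_i)+(u_i-r)$, we obtain

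$$
g_i(r)=d_i(r-t_i)^2+\sigma_i(r-\alpha_i)^2+\nu_i(u_i-r)^2\ge0. \tag{12}
$$

So the solution is feasible. By the constant terms of (9) and $\bar x_i=t_i\bar y_i$, its objective value is

$$
-Ks-e^T\pi-\tau=\ell(\bar x,\bar y)-\bar x^TM\bar x=\bar x^TM\bar x+c^T\bar x+\sum_{i=1}^nd_it_i^2\bar y_i=f_d(\bar x,\bar y).
$$

Together with (8), this proves (a).

(b) Constraint (5) and $d\ge0$ force $d\in\Delta$. By (a), the two problems therefore have the same value and the same optimal vectors $d$. Such a vector exists, because $\Delta$ is compact ($0\le d_i\le Q_{ii}$) and contains $0$, and $v(\overline{\mathrm{PR}}(d))$ is upper semicontinuous as an infimum of affine functions of $d$. □

**Remark 1** The sign of $\alpha_i$ was used only to bound $t_i^\varepsilon$, and in general $|t_i^\varepsilon|\le\max\{|\alpha_i|,|u_i|\}$. Theorem 1 thus holds for arbitrary real $\alpha_i<u_i$. This covers the bounds $[-100,100]$ and $[0,100]$ in the subset selection experiments of Zheng et al. (2014).

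**Remark 2** The theorem itself contains LP duality for problems with bounded variables, so every proof has to supply at least that much. Indeed, for $Q=0$ and $K=n$, the relaxation is $\min\{c^Tx\mid Ax\le b,\ 0\le x\le u\}$. Take an optimal solution of $(\mathrm{SDP_l})$ and put $w_i=(\pi_i+s)/u_i$. From $G\ge0$ we get $\lambda=-A^T\eta$ and $\tau\ge\eta^Tb$. From $g_i(u_i)\ge0$ we get $c+A^T\eta+w\ge0$. Since $-b^T\eta-u^Tw\ge-Ks-e^T\pi-\tau$, the pair $(\eta,w)$ solves the dual LP with no gap.

# 3. The Lagrangian Decomposition Bound

In this section, we deduce the second theorem of Zheng et al. (2014). Their scheme introduces a copy $z$ of $x$ and prices the equation $x=z$ with a vector $\lambda$. With $h_i(r)=d_ir^2+(c_i-\lambda_i)r$, the two subproblems are

$$
\begin{aligned}
\theta_1(\lambda)&=\min\Big\{\sum_{i=1}^nh_i(x_i)\ \Big|\ |\mathrm{supp}(x)|\le K,\ x_i\in\{0\}\cup[\alpha_i,u_i]\text{ for all } i\Big\},\\
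\theta_2(\lambda)&=\inf\{z^TMz+\lambda^Tz\mid Az\le b\}.
\end{aligned}
$$

The resulting dual problem is

$$
(\mathrm D(d))\qquad\max\{\theta_1(\lambda)+\theta_2(\lambda)\mid\lambda\in\Re^n\}.
$$

**Theorem 2** *Let Assumption 1 hold and let $d\in\Delta$. Then*

$$
v(\mathrm D(d))=v(\mathrm{D_s}(d))=v(\overline{\mathrm{PR}}(d)),
$$

*and the vector $\lambda$ of any optimal solution of $(\mathrm{D_s}(d))$ solves $(\mathrm D(d))$.*

Proof. Take an optimal solution of $(\mathrm{D_s}(d))$. By (6), $h_i\ge-\pi_i-s$ on $[\alpha_i,u_i]$. Summing over a support of size at most $K$ gives $\theta_1(\lambda)\ge-e^T\pi-Ks$. By (7), $\theta_2(\lambda)\ge-\tau$. Hence $\theta_1(\lambda)+\theta_2(\lambda)\ge v(\mathrm{D_s}(d))$.

Conversely, take any $\lambda$ and any $(x,y)\in F$, with $r_i$ as in (1). Let $S$ index the $K$ most negative of the numbers $h_i(r_i)$, or all the negative ones if there are fewer than $K$. Since $0\le y\le e$ and $e^Ty\le K$,

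$$
f_d(x,y)=\sum_{i=1}^ny_ih_i(r_i)+x^TMx+\lambda^Tx\ \ge\ \sum_{i\in S}h_i(r_i)+\theta_2(\lambda)\ \ge\ \theta_1(\lambda)+\theta_2(\lambda).
$$

Thus $v(\mathrm{D_s}(d))\le v(\mathrm D(d))\le v(\overline{\mathrm{PR}}(d))$, and the two ends are equal by Theorem 1(a). □

# 4. Illustrative Examples

## 4.1. A minimizer with a zero indicator

This example shows why Lemma 1 takes a limit. Let $n=K=1$, $Q=d=1$, $c=-3/4$ and $[\alpha,u]=[1,2]$, with no constraints $Ax\le b$. The origin is the only minimizer of $f_d$. Reading $t=\bar x/\bar y$ as $0/0=0$ would give $\ell=-3x/4$, which is not minimized at the origin.

For $0<\varepsilon\le1$, the perturbed function is minimized at $(\varepsilon,\varepsilon)$. Lemma 1 therefore gives $t=1/2$ and $\ell=(x-y)/4$. Then $\sigma=\mu=1/4$, all other multipliers vanish, and (12) reads

$$
r^2-\tfrac34r-\tfrac14(r-1)(2-r)=\big(r-\tfrac12\big)^2+\tfrac14(r-1)^2.
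$$

## 4.2. A portfolio problem without strict feasibility

Let $Ax\le b$ express the budget equation $e^Tx=1$, and let $u_i=1/K$ for all $i$. Then $F\ne\emptyset$, and $1=e^Tx\le e^Ty/K\le1$ forces $x_i=u_iy_i$ throughout $F$. The conic program dualized by Zheng et al. (2014) contains the constraints

$$
\phi_i\le\beta_ix_i-\alpha_iu_iy_i,\qquad \begin{pmatrix}\phi_i&x_i\\x_i&y_i\end{pmatrix}\succeq0.
$$

Here they give $\phi_i=u_i^2y_i$, so these matrices are singular at every feasible point and Slater's condition fails. Theorems 1 and 2 apply without change.

# 5. Concluding Remarks

We have shown that, whenever the continuous relaxation is feasible, the SDP of Zheng et al. (2014) can be justified by one linearization, one use of LP duality, and the identities (11) and (12). The proof also explains the SDP variables. In the solution constructed here, $\eta$, $s$ and $\pi$ are ordinary LP multipliers, and $\mu_i$ is the sum of the multipliers of the two threshold constraints divided by $u_i-\alpha_i$.
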